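# COUNTING THE FACTORIZATIONS IN A TRUST REGION STEP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many Cholesky factorizations the algorithm of Moré and Sorensen completes, in exact arithmetic, in the hard case of the trust region problem. For $n\ge4$ variables, a Hessian with $\|B\|\le1$, and a fixed bound on $\|B\|/|\lambda_1|$, the worst case is asymptotic to $(n-\frac32)\log_2(1/\sigma)$ as the tolerance $\sigma$ tends to zero. If the variables are first put in random order, the coefficient for the expected number is $(1+o(1))\ln n/\ln\ln n$, and this is also sharp. At the customary tolerance, a well scaled band matrix requires $n-1$ factorizations. With the sign rule of LINPACK in place of the rule that Moré and Sorensen analyze, the algorithm can fail to stop when $n=3$. Keeping one vector that the algorithm discards reduces the coefficient to at most 1.

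**Key words.** trust region, hard case, Cholesky factorization, condition estimator, random ordering

## 1. Introduction.

Moré and Sorensen [1983] compute a nearly optimal solution of

$$\min\{g^Ts+\tfrac12s^TBs:\ \|s\|\le\Delta\} \tag{1.1}$$

by factoring $B+\lambda I=R^TR$ for a sequence of shifts $\lambda$. Here $B$ is symmetric of order $n$, and we denote its smallest eigenvalue by $\lambda_1=-\mu$. The *hard case* occurs when $\mu>0$ and $\|(B+\lambda I)^{-1}g\|<\Delta$ for all $\lambda>\mu$. The algorithm then drives $\lambda$ toward $\mu$ until an inexpensive estimator finds a unit vector $\hat z$ with $\|R\hat z\|$ small.

That this eventually happens is proved in the appendix of their paper, where $\|R\hat z\|$ is bounded by a multiple of the smallest diagonal element of $R$. The authors regard this bound as crude, and their tests needed 1.6 iterations on average. However, a triangular matrix can be nearly singular without having a small diagonal element (Kahan [1966]), and whether the Cholesky factor has one depends on the numbering of the variables. We therefore ask how many factorizations the algorithm can need, and how much the numbering matters.

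Let $N$ be the number of completed factorizations and let $\sigma\le0.19$ be the tolerance. For $n\ge4$ and $\chi\ge10$, let $\mathcal H(n,\chi)$ be the class of hard case problems with $\|B\|\le1$ and $\|B\|\le\chi\mu$, with any initial shift. We prove that

$$\sup_{\mathcal H(n,\chi)}N=(n-\tfrac32)\log_2\frac1\sigma+(n-\tfrac52)\log_2\chi+\log_{1000}\chi+O(n\log n). \tag{1.2}$$

If the variables are permuted uniformly at random before the algorithm starts, then, with $L_n=\ln n/\ln\ln n$,

$$(1-o(1))L_n\Big(\log_2\frac\chi\sigma-c\log n\Big)\le\sup_{\mathcal H(n,\chi)}\mathbb E\,N\le(1+o(1))L_n\Big(\log_2\frac\chi\sigma+c\log n\Big). \tag{1.3}$$

Throughout, $c$ and the constants in $O(\cdot)$ are absolute, and $o(1)$ refers to $n\to\infty$, uniformly in $\sigma$ and $\chi$. Some bound on $\|B\|$ is necessary, because the estimator is not invariant under scaling.

Gay [1981] gave the safeguarded iteration on which the algorithm is built, and Conn, Gould, and Toint [2000] treat it at length. Gould, Robinson, and Thorne [2010] modified it to obtain fast asymptotic convergence in the hard case. Complexity bounds for other methods are due to Vavasis and Zippel [1990], Ye [1992], and Hazan and Koren [2016], among others. Al Daas and Gould [2025] use a single factorization together with an extended Krylov subspace. We know of no earlier worst case count for the algorithm of Moré and Sorensen itself.

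The estimator comes from Cline, Moler, Stewart, and Wilkinson [1979]. Cline and Rew [1983] constructed matrices on which estimators of this kind fail, and Demmel, Diament, and Malajovich [2001] gave evidence that all fast deterministic estimators must sometimes fail. One bad triangular matrix does not delay the iteration, however. We need a matrix $B$ that defeats the estimator at every shift in a long interval and, for (1.3), in almost every ordering.

Section 2 reduces the count to a question about the estimator. We prove (1.2) in Section 3 and (1.3) in Section 4. Section 5 treats two small changes to the algorithm, one of which destroys finite termination while the other removes the factor $n$.

## 2. Structure of the hard case.

We take the tolerances of Moré and Sorensen to be $\sigma_1\in(0,0.1]$ and $\sigma_2=0$, and put $\sigma=\sigma_1(2-\sigma_1)$. Their tests use $\sigma_1=0.1$. The initial safeguards are

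$$\lambda_S=\max_i(-B_{ii}),\qquad \lambda_L=\max\{0,\ \lambda_S,\ \|g\|/\Delta-\|B\|_1\},\qquad \lambda_U=\|g\|/\Delta+\|B\|_1,$$

and the default initial shift is $\|g\|/\Delta$. In the hard case an iteration of their Algorithm (3.14) takes the following form.

**ALGORITHM (2.1).**

1. Project $\lambda$ onto $[\lambda_L,\lambda_U]$. If $\lambda\le\lambda_S$, *bisect*: set $\lambda:=\max\{0.001\lambda_U,(\lambda_L\lambda_U)^{1/2}\}$.
2. Attempt the factorization $B+\lambda I=R^TR$. A failure yields $u\ne0$ with $u^T(B+\lambda I)u\le0$. In that event set $\lambda_S:=\max\{\lambda_S,-u^TBu/u^Tu\}$, then set $\lambda_L$ and $\lambda$ to $\lambda_S$, and go to 1.
3. Compute $p=-(B+\lambda I)^{-1}g$, the estimate $\hat z$, and the root $\tau$ of smaller magnitude of $\|p+\tau\hat z\|=\Delta$. Set $\lambda_U:=\lambda$, $\lambda_S:=\max\{\lambda_S,-\hat z^TB\hat z\}$, and $\lambda_L:=\max\{\lambda_L,\lambda_S\}$.
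4. Stop if $\|p\|\ge(1-\sigma_1)\Delta$ or $\tau^2\|R\hat z\|^2\le\sigma(\|Rp\|^2+\lambda\Delta^2)$.
5. Replace $\lambda$ by the Newton iterate for $\phi(\lambda)=1/\Delta-1/\|p\|$, or by $\lambda_S$ if $g=0$.

The estimate is obtained by solving $R^Tw=e$, choosing the components $e_k=\pm1$ along the way. Write $R=(\rho_{ij})$ and $w=(\omega_i)$. At stage $k$ let $\pi_i=\sum_{l<k}\rho_{li}\omega_l$ and $\omega^\pm=(\pm1-\pi_k)/\rho_{kk}$. The choice $e_k=1$, $\omega_k=\omega^+$ is made if

$$|\omega^+|+\sum_{i>k}|\pi_i+\rho_{ki}\omega^+|\ \ge\ |\omega^-|+\sum_{i>k}|\pi_i+\rho_{ki}\omega^-|, \tag{2.2}$$

and otherwise $e_k=-1$, $\omega_k=\omega^-$. Finally $Ry=w$ and $\hat z=y/\|y\|$. Thus $\hat z$ is parallel to $W^{-1}e$, where $W=R^TR$. With $S=\{1,\dots,k-1\}$ we have

$$\pi_i=W_{iS}W_S^{-1}e_S, \tag{2.3}$$

where $W_S$ denotes a principal submatrix. In particular, $\pi_i$ does not change when $W$ is scaled.

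Suppose that $\|B\|\le\chi\mu$. The hard case implies $\|g\|/\Delta\le\mu+\|B\|$, and it follows that

$$\lambda_S\le\lambda_L\le\mu\le\lambda_U\le(2+\sqrt n)\chi\mu$$

at all times. Since $\phi$ is convex and negative on $(\mu,\infty)$, step 5 returns a value at most $\mu$. Hence, after the first iteration, only a bisection can lead to a completed factorization. Every failure is followed by a bisection, and $\lambda_L=\lambda_S$ at every bisection. Finally $|\tau|\le\Delta$, so the algorithm stops whenever $\|R\hat z\|^2\le\sigma\lambda$.

**LEMMA (2.4).** *Let $0<\eta\le1$ and $\nu=\log_2(1/\eta)+\log_{1000}(\chi\sqrt n)$. At most $\nu+c$ bisections are made with $\lambda_U>(1+\eta)\lambda_L$. If $\|R\hat z\|^2\le\sigma\mu$ for all $\lambda\in(\mu,(1+\eta)\mu]$, then $N\le\nu+c$, and at most $2\nu+c$ iterations follow the first completed factorization.*

*Proof.* The value $0.001\lambda_U$ is preferred only while $\lambda_U>10^6\lambda_L$. If it leads to a completed factorization then $\lambda_U$ is divided by 1000, and this happens at most $\log_{1000}((2+\sqrt n)\chi)$ times. If it fails, then $\lambda_U\le1000\lambda_L$ from then on. Every other bisection starts with $\ln(\lambda_U/\lambda_L)\le\ln10^6$ and at least halves this quantity. This proves the first claim.

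Under the further assumption, $\lambda_U>(1+\eta)\mu\ge(1+\eta)\lambda_L$ from the first completed factorization until the last iteration. The remaining claims follow from the observations above. ■

We count completed factorizations in order to set aside an unrelated defect. The initial $\lambda_U$ can equal $\mu$, as it does for $B=-I$ and $g=0$, and then no factorization is ever completed.

For lower bounds, let $F(x)=\max\{x-\ln1000,\ x/2\}$, and let $F^j$ be its $j$th iterate.

**LEMMA (2.5).** *Let $A$ be positive semidefinite and singular with positive diagonal, and let $0<\mu\le\|A\|/11$. Set $B=A-\mu I$, and let $g$ be an eigenvector for the largest eigenvalue of $A$, with $\|g\|=\mu\Delta$. Suppose that the estimate for $R^TR=A+\epsilon I$ satisfies*

$$\|R\hat z\|^2>4\sigma\mu\qquad\text{whenever}\qquad\eta\mu\le\epsilon\le4\sigma\mu .$$

*Then the problem is in the hard case. With the default initial shift, $F^N(\ln(\|A\|/\mu))<\eta$ if $N$ is finite, and hence*

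$$N\ge\log_2(1/\eta)+\log_{1000}(\|A\|/\mu)-c.$$

*Proof.* For $\lambda=\mu+\epsilon>\mu$ we have $\|p\|\le\Delta/11$, $|\tau|\ge10\Delta/11$, and $\|Rp\|^2\le\mu\Delta^2/11$. Thus the hard case holds, and stopping requires $\|R\hat z\|^2\le2\sigma\lambda$. Since $\|R\hat z\|^2\ge\epsilon$, this forces $\lambda\le2\mu$, and so $\epsilon\le\|R\hat z\|^2\le4\sigma\mu$. By assumption, then, $\epsilon<\eta\mu$.

Initially $\lambda_S<\mu$, so the first trial is $\lambda=\mu$. It fails and sets $\lambda_L=\lambda_S=\mu$. Every later trial is a bisection, is completed, and replaces $x=\ln(\lambda_U/\mu)$ by $F(x)$. Initially $\lambda_U\ge\|A\|$, and at the end $x<\eta$. Since $F$ is increasing, the result follows. ■

The first trial is arranged to equal $\mu$ only to keep the bisection from being lucky. However the shifts are chosen, the algorithm cannot stop on these problems until $\lambda$ is within $\eta\mu$ of $\mu$.

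## 3. The worst case.

We begin with a simple example in which the unstable mode breaks a symmetry that the estimator preserves.

**THEOREM (3.1).** *For every even $n\ge6$ there is a hard case problem in which $B$ has seven diagonals, $\|B\|\le1$, $\lambda_1=-0.01$, the second eigenvalue is zero, and $N\ge n-1$ from the default initial shift.*

*Proof.* Let $n=2m$, and let $G$ be the $(m-1)\times m$ matrix with $G_{ii}=1$, $G_{i,i+1}=2$, and zeros elsewhere. The tridiagonal matrix $C=G^TG/9$ has the null vector with components $(-\frac12)^{i-1}$. Its other eigenvalues lie in $[\frac19,1]$, its off-diagonal elements are $\frac29$, and its first $m-1$ pivots equal $\frac19$. Put

$$\mu=0.01,\qquad P_\pm=\frac12\begin{bmatrix}1&\pm1\\ \pm1&1\end{bmatrix},\qquad A=C\otimes P_-+\mu I\otimes P_+ .$$

Let $\eta=10\cdot2^{-n}$, $\eta\mu\le\epsilon\le\mu$, and $\lambda=\mu+\epsilon\le\frac1{50}$. We claim that all the signs are positive.

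Suppose that this holds for the first $i-1$ pairs of variables. Different pairs are coupled only through $P_-$, so (2.3) shows that all remaining $\pi_j$ vanish. Hence (2.2) is a tie at stage $2i-1$, and $e_{2i-1}=1$. The Schur complement on pair $i$ is $\lambda P_++\theta P_-$, where $\theta$ is the $i$th pivot of $C+\epsilon I$. At stage $k=2i$, therefore,

$$\pi_k=\frac{\lambda-\theta}{\lambda+\theta},\qquad\rho_{kk}^2=\frac{2\lambda\theta}{\lambda+\theta}\le\frac1{25}.$$

If $i<m$ then $\theta\ge\frac19$, so $|\omega^+|-|\omega^-|=2|\pi_k|/\rho_{kk}>6$. The sum on the right of (2.2) is $4/(9\theta)\le4$, and thus $e_k=1$. If $i=m$ the sums are empty. In this case $1/\theta\le4^{1-m}/\epsilon+9\le49$, so $\theta>\lambda$ and again $e_k=1$.

It follows that $\hat z$ is an eigenvector of $A$ for $\mu$, and that $\|R\hat z\|^2=\lambda>4\sigma\mu$. Now apply Lemma (2.5). Since $\|A\|\ge\frac59$ and $F(x)\ge x/2$, it gives $4\cdot2^{-N}<10\cdot2^{-n}$. ■

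We next find the exact rate at which the estimate must improve as $R$ approaches singularity. The first inequality below is essentially that of Moré and Sorensen. The second uses, in addition, the fact that the estimator cannot be misled by the first or the last superdiagonal element.

**LEMMA (3.2).** *If $n\ge4$, $\|R\|\le2$, and $\delta=\|R\hat z\|$, then*

$$\delta\le3n\min_k\rho_{kk},\qquad\|R^{-1}\|\le(6n)^n\,\delta^{-1}\big(\|R\|/\delta\big)^{n-5/2}.$$

*Proof.* We have $\delta=\|w\|/\|y\|$ and $\|w\|^2=e^Ty\le\sqrt n\|y\|$. Thus $\tilde w=\delta w$ and $\tilde y=\delta^2y$ have norm at most $\sqrt n$. The larger side of (2.2) is at least $\max|\omega^\pm|\ge1/\rho_{kk}$ and at most $(1+2\sqrt n)\|w\|$. This gives the first inequality.

Let $U=R/\delta$, $\Gamma=\|U\|\ge1$, and $K=3n$. Then $1/u_{kk}\le K$, $U^T\tilde w=e$, and $U\tilde y=\tilde w$. The first two equations of $U^T\tilde w=e$ give

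$$\frac{|u_{12}|}{u_{11}u_{22}}\le\frac1{u_{22}}+\sqrt n\le K^2 .$$

At the last stage the larger of $|\omega^\pm|$ is chosen, so $|\tilde y_n|\ge u_{nn}^{-2}$. Equation $n-1$ of $U\tilde y=\tilde w$ then shows that

$$X:=\frac{|u_{n-1,n}|}{u_{n-1,n-1}u_{nn}}\le\sqrt n\,(K+1)\,u_{nn}\le K^2u_{nn}.$$

Also $X\le K\Gamma/u_{nn}$, and hence $X\le K^2\Gamma^{1/2}$.

The elements of $U^{-1}$ are sums of terms

$$\pm\frac{u_{i_0i_1}\cdots u_{i_{r-1}i_r}}{u_{i_0i_0}\cdots u_{i_ri_r}},\qquad i_0<\dots<i_r,$$

and there are fewer than $2^n$ terms in all. If $r\le n-3$, a term has magnitude at most $K^n\Gamma^{n-3}$. If $r=n-2$, it contains at least one of the disjoint pairs $\{1,2\}$ and $\{n-1,n\}$, and if $r=n-1$ it contains both. In every case its magnitude is at most $K^n\Gamma^{n-5/2}$. ■

To show that this exponent is attained, we construct matrices in which a few very soft variables dictate the signs. Let $\mathbf 1$ denote a vector of ones, and split the indices into $n_0\ge1$ *bias* indices and $n_1=n-n_0$ *working* indices. Let $v,f\in\mathbb R^{n_1}$ satisfy $\|v\|=1$, $v^Tf=0$, and $0<\|f\|^2\le n_1$. For $0<d\le1$ and $\gamma\ge1$, define

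$$\hat A=\begin{bmatrix}d\,(I-\frac1{2n}\mathbf 1\mathbf 1^T)&-b\,\mathbf 1f^T\\-b\,f\mathbf 1^T&I-vv^T\end{bmatrix},\qquad b=\frac{\sqrt d}n,\qquad\hat e=\begin{bmatrix}\gamma\mathbf 1\\f\end{bmatrix}. \tag{3.3}$$

**LEMMA (3.4).** *The matrix $\hat A$ is positive semidefinite, its null space is spanned by $(0,v)$, and $1\le\|\hat A\|\le2$. The vector $\hat e$ lies in an invariant plane on which the eigenvalues are at least $d/8$.*

*Let $0<\epsilon\le d$, let $S$ contain a bias index, let $k\notin S$, and put $\pi=\hat A_{kS}(\hat A_S+\epsilon I)^{-1}\hat e_S$.*

*(i) If $k$ is a bias index, then $\pi\le-1/(4n)$.*

*(ii) Let $k$ be a working index, and suppose that $f_j=1$ on the set $J$ of working indices outside $S$. Then $\pi\le-1$, provided that*

$$\xi:=\frac{\epsilon+\sum_{j\in J}v_j(v_j-v_k)}{\epsilon+\sum_{j\in J}v_j^2}\ \ge\ 4n\sqrt d .$$

*Proof.* The plane spanned by $(\mathbf 1,0)$ and $(0,f)$ is invariant. On it the trace is at most 2, the determinant is at least $d/2-b^2n_0n_1\ge d/4$, and the Rayleigh quotient of $(0,f)$ is 1. On its orthogonal complement the eigenvalues are $d$, $1$, and a simple zero. This proves the first assertions.

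Let $T=I-vv^T$, and let $S$ consist of $a\ge1$ bias indices and a set $S'$ of working indices. Solve $(\hat A_S+\epsilon I)x=\hat e_S$. By symmetry the bias components of $x$ have a common value $x_0$, and the working part is $(1+abx_0)(T_{S'}+\epsilon I)^{-1}f_{S'}$. With $t=f_{S'}^T(T_{S'}+\epsilon I)^{-1}f_{S'}\ge0$, a bias equation reads

$$\Big(d+\epsilon-\frac{ad}{2n}-ab^2t\Big)x_0=\gamma+bt .$$

The coefficient of $x_0$ is an eigenvalue of a positive definite Schur complement. Hence $x_0\ge1/(2d)$.

In case (i), $\pi=-adx_0/(2n)-b(1+abx_0)t\le-1/(4n)$. In case (ii), we use $v^Tf=0$ and $1-\|v_{S'}\|^2=\|v_J\|^2$ to obtain

$$1-\pi=(1+abx_0)\Big(1+\frac{v_k\,v_{S'}^Tf_{S'}}{\epsilon+\|v_J\|^2}\Big)=(1+abx_0)\,\xi\ge\frac{b\xi}{2d}\ge2 .\qquad■$$

**LEMMA (3.5).** *Let $d=64\sigma/\chi\le1$. Let $A=Q^T\hat AQ$ have positive diagonal, where $Q$ is orthogonal and $Q\mathbf 1=\hat e$. Suppose that*

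$$A_{kS}(A_S+\epsilon I)^{-1}\mathbf 1\le-\frac1{4n},\qquad S=\{1,\dots,k-1\}, \tag{3.6}$$

*for all $k\ge2$ and $\epsilon_0\le\epsilon\le d$. Form the problem of Lemma (2.5) from $A/(48n^3)$, with $\|B\|=\chi\mu$. This problem belongs to $\mathcal H(n,\chi)$, and*

$$N\ge\log_2\frac1{\chi\epsilon_0}+\log_{1000}\chi-c .$$

*Proof.* Let $R^TR=(A+\epsilon I)/(48n^3)$ with $\epsilon_0\le\epsilon\le d$. Then $\sum_{i>k}|\rho_{ki}|\le\sqrt n\|R\|\le1/(4n)$. The first stage is a tie, so $e_1=1$. If the signs before stage $k$ are positive, then $\pi_k\le-1/(4n)$ by (2.3) and (3.6). Therefore

$$|\omega^+|-|\omega^-|=\frac{2\min\{1,-\pi_k\}}{\rho_{kk}}\ge\frac2{\rho_{kk}}\sum_{i>k}|\rho_{ki}| .$$

Since $\omega^+-\omega^-=2/\rho_{kk}$, the last expression bounds the difference of the two sums in (2.2). Hence $e=\mathbf 1$, and $Q\hat z$ lies in the invariant plane of Lemma (3.4).

Measured in the units of $A$, we thus have $\|R\hat z\|^2\ge d/8$ and $\mu=\|A\|/(\chi+1)$. Since $1/(2\chi)\le\mu<2/\chi$, it follows that $4\sigma\mu<d/8$. Lemma (2.5) now applies with $\eta=2\chi\epsilon_0$. ■

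**THEOREM (3.7).** *Formula (1.2) holds for all $n\ge4$, $\chi\ge10$, and $\sigma\le0.19$.*

*Proof.* For the upper bound, let $\lambda=\mu+\epsilon\le2\mu$. Then $\|R\|^2\le3\|B\|\le\min\{3,3\chi\mu\}$ and $\|R^{-1}\|^2=1/\epsilon$. If $\|R\hat z\|^2>\sigma\mu$, Lemma (3.2) shows that

$$\frac\epsilon\mu>\eta:=(6n)^{-2n}\,\sigma\Big(\frac\sigma{3\chi}\Big)^{n-5/2}.$$

Lemma (2.4) now gives the upper bound.

For the lower bound let $d=64\sigma/\chi$ and $q=8n\sqrt d$. We may assume that $q\le\frac18$, since otherwise the main terms in (1.2) are $O(n\log n)$. Use (3.3) with the single bias index 1. Let $v$ be a positive multiple of the vector with components $(-q)^{j-2}$, $2\le j\le n$. Let $f_j=1$ for $j\ge3$, and choose $f_2$ so that $v^Tf=0$; then $0<f_2\le q$. Put $\gamma=(2-f_2^2)^{1/2}$, and let $Q$ rotate the first two coordinates so that $Q\mathbf 1=\hat e$. The null space of $A=Q^T\hat AQ$ contains no coordinate vector, so $A$ has positive diagonal.

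We verify (3.6) with $\epsilon_0=q^{2n-3}$. For $k\ge3$ the rotation does not affect the left side, and Lemma (3.4)(ii) applies with $J=\{k,\dots,n\}$. If $k<n$, then

$$\sum_{j\in J}v_j(v_j-v_k)\ge q(1-q)v_k^2,\qquad\sum_{j\in J}v_j^2\le\frac{v_k^2}{1-q^2}.$$

If $k=n$, then $\xi=\epsilon/(\epsilon+v_n^2)$ and $\epsilon\ge qv_n^2$. In both cases $\xi\ge q/2=4n\sqrt d$.

For $k=2$, write the leading block of order two of $A+\epsilon I$ as $\theta aa^T+E$. Here $\theta=1-v_2^2\ge q^2/(1+q^2)$, the unit vector $a$ satisfies $a_1+a_2=f_2$, and

$$\|E\|\le d+\epsilon+bf_2\le10d\le0.02\,\theta .$$

Since $a_1a_2=(f_2^2-1)/2\le-0.49$, the left side of (3.6) is at most $-0.47/1.02$.

Lemma (3.5), with $\epsilon_0=(4096n^2\sigma/\chi)^{n-3/2}$, completes the proof. ■

## 4. Random ordering.

Every problem in $\mathcal H(n,\chi)$ has a good ordering. Suppose that a component of largest magnitude of an eigenvector for $\lambda_1$ is placed last, as in rank revealing factorizations (Chan [1987]). Then $\rho_{nn}^2\le n(\lambda-\mu)$, and Lemmas (2.4) and (3.2) give

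$$N\le\log_2(1/\sigma)+\log_{1000}\chi+O(\log n).$$

The eigenvector is not known in advance, so it is natural to try a random ordering. The upper bound below rests on the observation that the largest remaining diagonal element of the inverse cannot drop sharply unless there is a small pivot. The independence that we use is the classical independence of records (Rényi [1962]).

**THEOREM (4.1).** *If the variables are permuted uniformly at random before Algorithm (2.1) starts, then (1.3) holds for $\chi\ge10$ and $\sigma\le0.19$.*

*Proof of the upper bound.* Fix a problem in $\mathcal H(n,\chi)$ and put $\Theta=54n^3\chi/\sigma$. For $m\ge1$ let $\eta_m=1/(n\Theta^m)$. Let $\mathcal E_m$ be the event that $\rho_{kk}^2>\sigma\mu/(9n^2)$ for all $k$ when $\lambda=(1+\eta_m)\mu$. The pivots increase with $\lambda$. Therefore, if $\mathcal E_m$ fails, Lemma (3.2) shows that Lemma (2.4) applies with $\eta=\eta_m$. If $m^*$ is the least $m$ for which $\mathcal E_m$ fails, then

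$$N\le(m^*+c)\log_2\Theta . \tag{4.2}$$

Let $m\ge2$ and $\lambda=(1+\eta_m)\mu$, and put $\zeta_j=3\chi\mu\,[(B+\lambda I)^{-1}]_{jj}$. These numbers are attached to the variables and do not depend on their order. A consideration of the trace gives $\max_j\zeta_j\ge\Theta^m$.

The rows $r_k$ of $R^{-1}$ satisfy $\zeta_k=3\chi\mu\|r_k\|^2$. Moreover, $\rho_{kk}r_k+\sum_{j>k}\rho_{kj}r_j$ is the $k$th coordinate vector, which is orthogonal to $r_j$ for $j>k$. Hence

$$\rho_{kk}^2\|r_k\|^2\le1+n\|R\|^2\max_{j>k}\|r_j\|^2 .$$

Since $\|R\|^2\le3\chi\mu$, on $\mathcal E_m$ we have

$$\zeta_k\le\Theta\max\Big\{1,\ \max_{j>k}\zeta_j\Big\},\qquad1\le k\le n. \tag{4.3}$$

For $1\le t\le m$, let $S_t$ be the set of variables with $\zeta_j\ge\Theta^t$. These sets are nested and nonempty. If $t\ge2$, then (4.3) shows that the last member of $S_t$ is followed by a member of $S_{t-1}$. Thus $\mathcal E_m$ implies, for $t=2,\dots,m$, that the last member of $S_{t-1}$ is not in $S_t$.

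This event has probability $1-|S_t|/|S_{t-1}|$. It is independent of the relative order within $S_t$, which determines the corresponding events for larger $t$. The product of the $m-1$ ratios $|S_t|/|S_{t-1}|$ is at least $1/n$, so the inequality of the arithmetic and geometric means gives

$$\Pr(\mathcal E_m)\le\exp\Big(-\sum_{t=2}^m\frac{|S_t|}{|S_{t-1}|}\Big)\le\exp\big(-(m-1)\,n^{-1/(m-1)}\big).$$

Fix $\beta>1$, and let $j_0=\lceil\beta L_n\rceil$ and $\alpha=(\ln n)^{-1/\beta}$. Then $n^{-1/j}\ge\alpha$ for $j\ge j_0$, and so

$$\mathbb E\,m^*\le2+j_0+\frac{e^{-j_0\alpha}}{1-e^{-\alpha}} .$$

The last term tends to zero, because $j_0\alpha\ge(\ln n)^{1-1/\beta}/\ln\ln n$. Since $\beta>1$ is arbitrary, (4.2) yields the upper bound.

*Proof of the lower bound.* Let $n$ be large, and put

$$r=\lceil\ln n\rceil,\qquad m=\lfloor\ln n/\ln r\rfloor-2,\qquad d=64\sigma/\chi,\qquad q=8n^2\sqrt d .$$

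Note that $m=(1+o(1))L_n$. We may assume that $q\le1/(2n)$, since otherwise the left side of (1.3) is negative for a suitable $c$.

Divide the working indices into levels $V_1,\dots,V_m$ with $|V_l|=r^l$. All other indices are bias indices, and $n_1\le2n/r^2$. Take $f=\mathbf 1$ and $\gamma=1$. Before normalization, let $v$ have the value $(-q)^{l-2}$ on $V_l$ for $l\ge2$. On $V_1$ let it have the value

$$-r\sum_{i=0}^{m-2}(-rq)^i\in[-r,-r/2],$$

so that $v^Tf=0$. If $v^{(l)}$ is the value on $V_l$ after normalization, then the signs of the $v^{(l)}$ alternate and

$$2\le|v^{(l)}/v^{(l+1)}|\le1/q,$$

with equality on the right for $l\ge2$. The matrix $\hat A$ has positive diagonal.

Call an ordering *regular* if it begins with a bias index and if, for each $l<m$, the last member of $V_l\cup V_{l+1}$ lies in $V_{l+1}$. An ordering fails to be regular with probability at most $n_1/n+m/r=o(1)$. We verify (3.6) for every regular ordering, with $Q$ the corresponding permutation and $\epsilon_0=q^{2(m-2)}$.

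Bias indices are covered by Lemma (3.4)(i). Let $k\in V_l$, let $J$ consist of $k$ and the working indices that follow it, and let $H$ be the sum of $v_j^2$ over the members of $J$ in levels before $l$. The denominator of $\xi$ is at most $\epsilon+H+nv_k^2$. In the numerator, the levels before $l$ contribute at least $H/2$, and level $l$ contributes nothing.

Suppose that $l<m$. By regularity $J$ meets $V_{l+1}$, and this level contributes at least $|v^{(l+1)}v_k|$. The later levels contribute at least $-nq|v^{(l+1)}v_k|$. Since $nq\le\frac12$, the numerator is at least $\epsilon+H/2+qv_k^2/2$.

If $l=m$, then $\epsilon\ge\epsilon_0\ge v_k^2$, and the numerator is at least $(\epsilon+H+v_k^2)/2$. In both cases $\xi\ge q/(2n)=4n\sqrt d$, so Lemma (3.4)(ii) applies.

The problems that Lemma (3.5) attaches to different orderings can be taken to be permutations of a single problem. Thus, with probability $1-o(1)$,

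$$N\ge(m-2)\log_2\frac{\chi}{4096n^4\sigma}-\log_2\chi-c .$$

After enlarging $c$, the right side is at least $(m-3)(\log_2(\chi/\sigma)-c\log n)$. ■

## 5. Two changes to the algorithm.

Rule (2.2) is one member of a family of weighted rules. In the member used by LINPACK itself, the terms $|\omega^\pm|$ are replaced by $|\rho_{kk}\omega^\pm|$; see Higham [2002, Chap. 15]. This makes the rule invariant under scaling, but it cannot be substituted for (2.2) in the termination proof.

**THEOREM (5.1).** *If $|\omega^\pm|$ is replaced by $|\rho_{kk}\omega^\pm|$ in (2.2), then Algorithm (2.1) does not stop, for any initial shift, on the problem*

$$B=\begin{bmatrix}0&1&3\\1&0&3\\3&3&18\end{bmatrix},\qquad g=0,\qquad\Delta=1 .$$

*Proof.* The eigenvalues are $-1$, $0$, and $19$, and $(1,-1,0)$ is an eigenvector for $-1$. Let $\lambda>1$. The first stage is a tie, so $e_1=1$. At the second stage, (2.3) shows that the two sides of the modified rule are

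$$1-\frac1\lambda+\frac6{\lambda+1}\qquad\text{and}\qquad1+\frac1\lambda .$$

The first is larger, so $e_2=1$. Hence $e$ and $\hat z$ are orthogonal to $(1,-1,0)$, and $\|R\hat z\|^2\ge\lambda$. Since $p=0$ and $|\tau|=1$, neither stopping test holds. ■

The same matrix shows that Theorem (3.7) needs a bound on $\|B\|$. Apply the original rule (2.2) to $s(B+\lambda I)$, where $s>0$ and $\lambda=1+\epsilon\le2$. At the second stage the left side is at least 2, and the right side is at most $2(s\epsilon)^{-1/2}$. Thus $e_2=1$ whenever $\epsilon\ge1/s$. Lemma (2.5) gives problems with Hessian $sB$ and $N\ge\log_2s-c$, although $n=3$ and $\chi=19$.

The second change is a remedy. Every value taken by $\lambda_S$ equals $-z^TBz$ for a unit vector $z$ that the algorithm has had in hand: a coordinate vector, an estimate $\hat z$, or the vector $u/\|u\|$ from a failed factorization. Call this vector $z_S$. Taking a direction of negative curvature from a failed factorization is a familiar device; see, for example, Byrd, Schnabel, and Shultz [1988]. Here it is enough not to throw the vector away.

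**THEOREM (5.2).** *Modify Algorithm (2.1) so that it stores $z_S$ and uses it in place of $\hat z$ whenever $\|Rz_S\|<\|R\hat z\|$. Then for every hard case problem with $\|B\|\le\chi\mu$, in any ordering, at any scale, and with any estimator,*

$$N\le\log_2(1/\sigma)+\log_{1000}(\chi\sqrt n)+c .$$

*Proof.* The first claim of Lemma (2.4) does not depend on the estimator. Consider a bisection that is made with $\lambda_U\le(1+\sigma)\lambda_L$ and leads to a completed factorization. Since $\lambda_L=\lambda_S$, we have $\|Rz_S\|^2=\lambda-\lambda_L\le\sigma\lambda$, and the algorithm stops. Apply the lemma with $\eta=\sigma$. ■

The accuracy guarantee for the step is unaffected, because Lemma (3.4) of Moré and Sorensen [1983] holds for an arbitrary vector.

## 6. Concluding remarks.

The exact solution of (1.1) is unchanged by renumbering the variables, but the cost of computing it is not. For problems in $\mathcal H(n,\chi)$, the coefficient of $\log_2(1/\sigma)$ is at most 1 in the best ordering. It is as large as $(1+o(1))\ln n/\ln\ln n$ on average over orderings, and as large as $n-\frac32$ in the worst ordering. Theorem (5.2) removes this dependence for the price of one stored vector. Unlike random ordering, it does not interfere with an ordering chosen for sparsity.

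Our results concern the hard case in exact arithmetic, and we have made no numerical experiments. The examples rely on exact orthogonality, which rounding may disturb, and in floating point arithmetic the bisection cannot continue beyond working precision. The matrices that attain the sharp coefficients have norm of order $n^{-3}$, whereas those of Theorem (3.1) have norm of order one. We do not know the sharp coefficient for the look-behind estimator of Cline, Conn, and Van Loan [1982], which Moré and Sorensen suggest as an alternative.
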